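# The Minimax Regret of Kernel Voting in Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple kernel-based online federated learning (MK-OFL), each of $K$ nodes votes for one of $P$ kernels by sampling from its own Hedge distribution, and a server selects a common kernel from the votes. We ask how well the best possible server can do. With one node, copying the vote gives regret $O(\sqrt{T\log P})$ over $T$ rounds. With two or more nodes, no server attains this rate in the worst case, even if it controls the learning rates. For $T\gtrsim PK^2\log^3P$, we determine the minimax regret up to universal constants. It is $(P/K)^{1/4}T^{3/4}\sqrt{\log P}$ for oblivious losses, $(P/K)^{1/6}T^{5/6}\sqrt{\log P}$ for adaptive losses, and $\sqrt{(1+P/K)T\log P}$ for i.i.d. losses. We then replace Hedge by arbitrary monotone voting rules. Up to logarithmic factors in $P$, no stationary rule improves the oblivious rate, while the best schedule of rules gives $(P/K)^{1/3}T^{2/3}$. We also show that the $O(\sqrt T)$ guarantee stated for MK-OFL does not hold.

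## I. Introduction

Federated learning trains a shared model on data that remain at the edge nodes [1]. When the data arrive as streams, the model must be learned online. Online multiple kernel learning suits this task, since it learns which of $P$ kernels fits the data together with the parameters of each kernel [2]. Reporting on all $P$ kernels in every round, however, is expensive.

Chae and Hong [3] proposed to choose the kernel by a vote. In their MK-OFL, each node runs Hedge on its local losses and sends one sampled index. The server then selects a kernel with probability proportional to the $K$-th power of its vote count. A regret of $O(\sqrt T)$ is stated for arbitrary data. Related algorithms appear in [4]. Other methods avoid voting, either by letting every node combine the kernels for itself [5] or by transmitting sampled loss values [6], [7]. For example, the method of [6] has per-node regret $\tilde O(\sqrt T+\sqrt{PT/K})$.

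The closest feedback model is that of Liu et al. [8]. There, a single user ranks actions by a Plackett–Luce model of time-average utilities, so the top-ranked action is a Hedge vote. They obtain sublinear regret at constant temperature from sliding-window estimates, and a nearly linear lower bound at very low temperature. With a single user, the difficulty disappears once the temperature can be chosen freely.

In this paper, we ask what the votes of *several* nodes are worth when the server, the learning rates, and even the voting rule are chosen optimally. Our contributions are as follows.

- We determine the minimax regret of Hedge voting, up to universal constants in $T$, $P$ and $K$, for i.i.d., oblivious and adaptive losses. The optimal server scores a kernel by adding the harmonic numbers of its vote counts.
- We show that the obstacle is not specific to Hedge. For oblivious losses, the optimal exponent of $T$ is $3/4$ over all stationary monotone rules. It is $2/3$ over all preassigned schedules of monotone rules, even with shared randomness.
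- We give a least-squares instance on which MK-OFL has linear regret, and a method with sublinear regret that still sends one model and one vote per round.

## II. Preliminaries

We write $[N]=\{1,\dots,N\}$ and use $t,k,p$ for rounds, nodes and kernels. Logarithms are natural. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ are positive and universal. Let $e_p$ be the $p$-th unit vector, and let
$$\sigma(v)(p)=\frac{e^{v(p)}}{\sum_{p'}e^{v(p')}},\qquad H(n)=\sum_{i=1}^n\frac1i,\qquad H(0)=0 .$$

### A. Overview of kernel selection by Hedge

Kernel $p$ has a feature map $\mathbf z_p$ and a current model $\mathbf w^p$. Its loss on the sample of node $k$ is
$$\ell_{k,t}(p)=\mathcal L\big((\mathbf w^p)^{\mathsf T}\mathbf z_p(\mathbf x_{k,t}),y_{k,t}\big)\in[0,1].$$
Let $L_{k,t}=\sum_{\tau\le t}\ell_{k,\tau}$. Let $\ell_t$ and $L_t$ be the averages of $\ell_{k,t}$ and $L_{k,t}$ over the nodes. A server that knew $L_t$ could run Hedge, which on every sequence satisfies [9, Thm. 2.2]
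$$\sum_{t=1}^T\langle\sigma(-\gamma L_{t-1}),\ell_t\rangle-\min_pL_T(p)\le\frac{\log P}{\gamma}+\frac{\gamma T}{8}.\tag{1}$$

### B. Problem Formulation

We first isolate the selection problem by treating the losses as arbitrary vectors in $[0,1]^P$. Model training returns in Corollary 1.

In round $t$, the environment sets the vectors $\ell_{k,t}$, and the server simultaneously selects $I_t\in[P]$. Node $k$ then sends a vote drawn from a probability mass function (PMF) $q_{k,t}$, using fresh private randomness. The server observes only the votes. The per-node regret is
$$\mathcal R=\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)-\min_pL_T(p)\Big].$$
We consider three environments.

- *I.i.d.:* the arrays $(\ell_{k,t})_{k\in[K]}$ are i.i.d. over $t$. The nodes may have different distributions.
- *Oblivious:* the losses are fixed in advance.
- *Adaptive:* the losses of round $t$ may depend on $I_1,\dots,I_{t-1}$.

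In **Hedge voting**, $q_{k,t}=\sigma(-\eta_{k,t}L_{k,t})$. The server may choose each rate $\eta_{k,t}\ge0$ from the earlier votes and its own randomness. We denote the minimax regrets by $\mathcal R_{\rm iid}$, $\mathcal R_{\rm obl}$ and $\mathcal R_{\rm ad}$.

More generally, a *rule* $Q$ maps a cumulative loss vector to a PMF. It is **monotone** if increasing $L(p)$ never decreases $Q(L)(p')$ for any $p'\ne p$. Examples are Hedge, follow-the-perturbed-leader, and follow-the-regularized-leader with a separable strictly convex regularizer. We consider two classes of schemes.

- *Stationary:* $q_{k,t}=Q(L_{k,t})$ for one monotone rule $Q$ with $Q(0)$ uniform.
- *Scheduled:* $q_{k,t}=Q_{k,t}(L_{k,t})$ for arbitrary monotone rules $Q_{k,t}$. The rules are drawn before round 1, independently of the losses, and are known to the server.

Let $\mathcal R_{\rm stat}$ and $\mathcal R_{\rm sched}$ be the minimax regrets for oblivious losses, optimized over both the scheme and the server.

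## III. Methods

### A. The Proposed HT-OFL

The harmonic tally method (HT-OFL) has a window length $W$ and a parameter $\gamma>0$. Put $a=\gamma T/K$.

*(i) Local update:* Each node sends a Hedge vote with $\eta_{k,t}=1/T$.

*(ii) Global update:* Let $N_k(p)$ be the number of votes of node $k$ for $p$ in rounds $t-W+1,\dots,t$. The server computes
$$S(p)=\sum_{k=1}^KH\big(N_k(p)\big)\tag{2}$$
and draws $I_{t+1}\sim\sigma(aS)$. The first $W$ selections are arbitrary.

For i.i.d. losses, we instead use $\eta_{k,t}=1/t$ and $W=\lceil t/2\rceil$, and let $I_{t+1}$ maximize $S$.

**Remark 1.** The network-wide Hedge PMF is proportional to a power of $\prod_kq_{k,t}(p)$, so the server needs the logarithms of the local PMFs. Harmonic numbers estimate these, up to a common shift, with exponentially small bias. This device is familiar from entropy estimation [10]. A sliding window is also used in [8].

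### B. The Proposed PV-OFL

The propose-and-veto method (PV-OFL) is a scheduled scheme. A *query* $(p,h)$ is the following monotone rule: vote for $p$ if $L_{k,t}(p)<h$, and otherwise vote for $(p\bmod P)+1$. In the second case we say that the node *confirms* the query. Fix $W$ and put $\gamma=KW/(PT)$.

*(i) Local update:* In odd rounds, each node cycles through the queries $(p,iT/n)$ with $p\in[P]$, $i\in[n]$ and $n=\lceil\sqrt{T/P}\rceil$. In even rounds, each node answers an independent uniform query from $[P]\times[0,T]$.

*(ii) Global update:* Let $m_k(p)$ be the largest threshold that node $k$ has confirmed for $p$ in an odd round, or $0$ if there is none. Let $m=\frac1K\sum_km_k$.

For $i=1,2,\dots$, the server proposes $p\sim\sigma(-\gamma m)$. The proposal is vetoed if, in an even round of $(t-2iW,\,t-2(i-1)W]$, some node $k$ confirmed a query $(p,h)$ with $h>m_k(p)$. The first proposal that is not vetoed becomes $I_{t+1}$. The procedure terminates because the windows eventually precede round 1.

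Correcting an outdated Hedge PMF by rejection is in the spirit of [11].

## IV. Regret Analysis

Let $\rho=P/(KT)$. Throughout, we make the following assumption.

**Assumption 1.** *$K,P\ge2$ and $T\ge C_0PK^2\log^3P$, where $C_0$ is a sufficiently large universal constant.*

We first describe the intuition. The comparison between two kernels may be decided at nodes where one of them trails by order $T$. At such a node, a unit of loss changes the probability of voting for it by $O(1/(PT))$, whatever the learning rate. The server therefore notices a trend only after some number $W$ of rounds, and a delay of $W$ costs $\sqrt{TW\log P}$, as in delayed prediction [12]. An oblivious environment must keep each trend almost undetectable. An adaptive one needs only to keep it uncertain, because it can cancel the server's bets.

### A. Main results

**Theorem 1.** *For Hedge voting,*
$$\mathcal R_{\rm iid}\asymp\big(\sqrt T+T\rho^{1/2}\big)\sqrt{\log P},\qquad\mathcal R_{\rm obl}\asymp T\rho^{1/4}\sqrt{\log P},\qquad\mathcal R_{\rm ad}\asymp T\rho^{1/6}\sqrt{\log P}.$$
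*HT-OFL attains all three rates.*

**Theorem 2.** *For monotone voting,*
$$cT\rho^{1/4}\le\mathcal R_{\rm stat}\le CT\rho^{1/4}(\log P)^{1/2},\qquad cT\rho^{1/3}\le\mathcal R_{\rm sched}\le CT\rho^{1/3}(\log P)^{2/3}.$$
*The upper bounds are attained by HT-OFL and PV-OFL, respectively.*

**Corollary 1.** *Let the data be fixed in advance, and let the models lie in a closed convex set $\mathcal B$ of diameter $C_{\mathcal B}$. Suppose that the losses are convex in $\mathbf w\in\mathcal B$, lie in $[0,1]$, and have gradients of norm at most $C_{\mathcal L}$. Both methods can be run with one model and one index per round in each direction. Their per-node regret against the best pair $(p,\mathbf w)\in[P]\times\mathcal B$ is at most the corresponding upper bound in Theorem 2 plus $C_{\mathcal B}C_{\mathcal L}\sqrt{PT}$.*

**Proof:** Every node stores the latest broadcast model of each kernel and evaluates $\ell_{k,t}$ with these models. The kernels are trained cyclically, one per round. For the kernel in turn, each node takes one gradient step on the losses accumulated since its previous turn. The server averages the results, projects onto $\mathcal B$, and broadcasts.

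For each kernel, this is online gradient descent [13] on batches whose squared lengths sum to at most $PT$. With step size $C_{\mathcal B}/(C_{\mathcal L}\sqrt{PT})$, its regret is at most $C_{\mathcal B}C_{\mathcal L}\sqrt{PT}$. The models do not depend on the votes or selections, so the losses $\ell_{k,t}$ are oblivious and Theorem 2 applies. ∎

Under Assumption 1 we have $\sqrt{PT}\le T\rho^{1/3}$. Hence, for fixed $C_{\mathcal B}C_{\mathcal L}$, training does not change the order of the bounds.

### B. Proof of Theorem 1

Put $\lambda=W/(eP)$. In HT-OFL, every vote probability is at least $1/(eP)$. The upper bounds rest on three lemmas, proved in Appendices A–C.

**Lemma 1.** *Let $N$ be a sum of $W$ independent Bernoulli variables whose means lie in $[1/(eP),1]\cap[qe^{-\delta},qe^{\delta}]$. Then $Z=H(N)$ satisfies, for every $\theta\ge0$,*
$$|\mathbb EZ-H(W)-\log q|\le\delta+\frac{e^{-\lambda}}{\lambda},\qquad\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le\frac{\theta^2}{\lambda},\qquad\operatorname{Var}Z\le\frac2\lambda .$$

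**Lemma 2.** *For oblivious losses and $\lambda\ge1$, HT-OFL satisfies*
$$\mathcal R\le W+\frac{\log P}{\gamma}+2\gamma WT+3T\Big(e^{-\lambda}+\frac a\lambda\Big).$$

**Lemma 3.** *For adaptive losses and $\lambda\ge K$, HT-OFL satisfies*
$$\mathcal R\le W+\frac{\log P}{\gamma}+C\gamma T\Big(W+\frac{T}{\sqrt{K\lambda}}\Big).$$
*For i.i.d. losses, its i.i.d. version satisfies $\mathcal R\le C\big(P+\sqrt{(1+P/K)T\log P}\big)$.*

Set $\gamma=\sqrt{\log P/(TW)}$.

For oblivious losses, take $W=\lceil T\rho^{1/2}\rceil$, so that $a/\lambda\le e\gamma W$. Assumption 1 gives $\lambda^2\ge K$, whence $T/W\le eK\lambda\le e\lambda^3$. Thus $e^{-\lambda}=O(\lambda^{-3/2})=O(\gamma W)$.

For adaptive losses, take $W=\lceil T\rho^{1/3}\rceil$. Then $\lambda\ge K$ and $T/\sqrt{K\lambda}=O(W)$.

In both cases $\mathcal R=O(\sqrt{TW\log P})$, which is the claimed bound. The i.i.d. bound follows from $P\le\sqrt{PT/K}$.

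The lower bounds rest on three further lemmas, proved in Appendices D–F. Let $\alpha=\lfloor K/2\rfloor/K\ge1/3$.

**Lemma 4.** *Let $L,L'\in\mathbb R^P$ differ only in coordinate $p$, by at most $\beta g$, where $\beta,g>0$. Suppose that at least $P/3$ coordinates of $L$ are at most $L(p)-g$. For any $\eta\ge0$ and $1\le|\theta|\le1/(2\beta)$, the PMFs $q=\sigma(-\eta L)$ and $q'=\sigma(-\eta L')$ satisfy*
$$\mathbb E_{V\sim q}\big(q(V)/q'(V)\big)^\theta\le\exp(7\theta^2\beta^2/P).$$

**Lemma 5.** *Let $c_1=1/6144$. Let $W$ be an integer with*
$$\frac{P\log(2P)}K\le W\le\frac{T}{2\log(2P)},\qquad\kappa:=\frac{4KW^3}{PT^2}\le\frac12 .$$
*Then*
$$\mathcal R_{\rm obl}\ge\alpha\Big(c_1-\frac{W}{T\rho^{1/2}}\Big)\sqrt{TW\log P},\qquad\mathcal R_{\rm ad}\ge\alpha\Big(c_1\sqrt{\log P}-\frac{\sqrt{PT}}{W}\Big)\sqrt{TW}.$$

**Lemma 6.** *$\mathcal R_{\rm iid}\ge c\,(\sqrt T+T\rho^{1/2})\sqrt{\log P}$.*

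Apply Lemma 5 with $W=\lfloor c_1T\rho^{1/2}/2\rfloor$ for oblivious losses and with $W=\lfloor T\rho^{1/3}/2\rfloor$ for adaptive losses. Both values are admissible by Assumption 1. In the second case, $\sqrt{PT}/W\le4(PK^2/T)^{1/6}\le\frac12c_1\sqrt{\log P}$. Together with Lemma 6, this proves Theorem 1. ∎

### C. Proof of Theorem 2

**Upper bounds.** HT-OFL with $\eta=1/T$ is stationary, so only PV-OFL needs analysis. Fix $t$. The numbers $m_k(p)$ are deterministic. A cycle of odd-round queries takes $2Pn$ rounds, so
$$0\le L_{k,t}(p)-m_k(p)\le2Pn+T/n\le5\sqrt{PT}.\tag{3}$$
Take $W=\lceil(P^2T\log P/K^2)^{1/3}\rceil$. Assumption 1 then gives $5\gamma\sqrt{PT}\le1/2$.

Consider an ideal sampler that accepts a proposal $p$ with probability $e^{-\gamma(L_t(p)-m(p))}$. Its output has PMF $\sigma(-\gamma L_t)$. By (3), each of its trials fails with probability at most $1/2$.

The trials of PV-OFL are independent, since they use disjoint windows. Put $L_{k,\tau}=0$ for $\tau\le0$. In trial $i$, the actual and the ideal acceptance probabilities of $p$ are
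$$\prod_{k,\tau}\Big(1-\frac{(L_{k,\tau}(p)-m_k(p))_+}{PT}\Big)\qquad\text{and}\qquad\prod_{k,\tau}\exp\Big(-\frac{L_{k,t}(p)-m_k(p)}{PT}\Big),$$
where $\tau$ ranges over the $W$ even rounds of the window. By (3) and $|e^{-x}-1+x|\le x^2/2$ for $x\ge0$, corresponding factors differ by at most $(2iW+13)/(PT)$. The products therefore differ by at most $\gamma(2iW+13)$.

Coupling the samplers trial by trial, their outputs differ with probability at most $\sum_i2^{1-i}\gamma(2iW+13)=O(\gamma W)$. By (1),
$$\mathcal R\le\frac{\log P}{\gamma}+O(\gamma WT)=O\big(T\rho^{1/3}(\log P)^{2/3}\big).$$

**Lower bounds.** Draw $p^\star\in[P]$ and $u\in[0,1]$ uniformly, and draw independent uniform signs $s_j$. There are $\lfloor K/2\rfloor$ *active* nodes, which charge only $p^\star$. There are also $\lfloor K/2\rfloor$ *balancing* nodes, which charge all other kernels equally.

In the first $T_0=\lfloor T/2\rfloor$ rounds, both groups charge $u$. Then come $J=\lfloor T_0/W\rfloor\ge T/(4W)$ blocks of $W$ rounds. In block $j$, active nodes charge $(1+s_j)/2$ and balancing nodes charge $1/2$. All other losses are zero. Thus the average loss of $p^\star$ exceeds that of each other kernel by $\alpha s_j/2$ in block $j$, and by zero outside the blocks.

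Condition on the rules, the server's randomness, and everything before block $j$. Let $d_j$ be the total variation distance between the laws of the block's votes under $s_j=1$ and $s_j=-1$. For $t$ in this block, $\mathbb E[s_j\mathbf 1\{I_t=p^\star\}]\ge-\mathbb Ed_j/2$. Khintchine's inequality gives $\mathbb E\max(0,-\sum_js_j)\ge\sqrt{J/8}$. Hence
$$\mathcal R\ge\frac{\alpha W}2\Big(\sqrt{J/8}-\frac12\sum_j\mathbb Ed_j\Big)\ge c\sqrt{TW}\quad\text{whenever}\quad\sum_j\mathbb Ed_j\le\sqrt{\frac{T}{32W}}.\tag{4}$$
Only the active nodes contribute to $d_j$. Let $\zeta_je_{p^\star}$ be their cumulative loss at the start of block $j$.

*Scheduled schemes.* Put $f_{k,t}(\zeta)=Q_{k,t}(\zeta e_{p^\star})(p^\star)$. By monotonicity, $f_{k,t}$ is nonincreasing, and its decrease between two points equals the total variation distance between the two PMFs. Therefore
$$d_j\le\sum_{k,t}\big(f_{k,t}(\zeta_j)-f_{k,t}(\zeta_j+W)\big),$$
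where the sum covers the active nodes and the rounds of the block.

Given the rules, $p^\star$ and the signs, $\zeta_j$ is uniform on an interval of length $T_0$. Each term thus has conditional mean at most $Wf_{k,t}(0)/T_0$. Averaging over $p^\star$ gives $\mathbb Ef_{k,t}(0)=1/P$, so $\sum_j\mathbb Ed_j\le KW/(2P)$. Now (4) applies with $W=\lfloor(P^2T/K^2)^{1/3}/2\rfloor$ and gives $cT\rho^{1/3}$.

*Stationary schemes.* Here $f_{k,t}=f$ and $f(0)=1/P$. Let $\varphi=\sqrt f+\frac12\sqrt P\,f$. The other coordinates of $Q(\zeta e_{p^\star})$ are nondecreasing in $\zeta$ and at least $1/P$. Their total increase equals the decrease of $f$. Hence, for $\zeta\le\zeta'$,
$$\Big\|\sqrt{Q(\zeta e_{p^\star})}-\sqrt{Q(\zeta'e_{p^\star})}\Big\|_1\le\varphi(\zeta)-\varphi(\zeta').$$
The total variation distance between PMFs $q,q'$ is at most $\|\sqrt q-\sqrt{q'}\|_2$, and the square of this norm is subadditive over products. It follows that $d_j\le\sqrt{KW}\,(\varphi(\zeta_j)-\varphi(\zeta_j+W))$.

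Since $\zeta_{j+1}$ equals $\zeta_j$ or $\zeta_j+W$ with equal probability, the expectations telescope:
$$\sum_j\mathbb Ed_j\le2\sqrt{KW}\,\varphi(0)=3\sqrt{KW/P}.$$
Now (4) applies with $W=\lfloor\sqrt{PT/K}/17\rfloor$ and gives $cT\rho^{1/4}$. ∎

## V. Consequences for MK-OFL

### A. A least-squares counterexample

Take $K=P=2$ and the random features $\mathbf z_p(\mathbf x)=(\sin\mathbf v_p^{\mathsf T}\mathbf x,\cos\mathbf v_p^{\mathsf T}\mathbf x)$ on $\mathbb R^2$. For Gaussian kernels, $\mathbf v_1$ and $\mathbf v_2$ are almost surely linearly independent. Every pair of unit vectors then occurs as $(\mathbf z_1(\mathbf x),\mathbf z_2(\mathbf x))$. Use the loss $(\hat y-y)^2/4$ and the following data.

- Node 1 always sees $\mathbf z_1=\mathbf z_2=e_1$ and $y=0$.
- Node 2 sees independent uniform signs $y_t$, with $\mathbf z_1=y_te_2$ and $\mathbf z_2=e_2$.

With zero initialization and step size at most 2, all local and averaged models stay on the segment $[-e_2,e_2]$. The assumptions of [3] therefore hold.

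Node 1 never incurs loss, so it votes uniformly forever. From round 3 on, MK-OFL thus uses kernel 2 with probability at least $1/4$. Its prediction at node 2 is then independent of $y_t$ and has expected loss at least $1/4$. Kernel 1 with $\mathbf w=e_2$ has zero loss. The expected regret, summed over the nodes, is at least $(T-2)/16$. This contradicts [3, Thm. 1].

The gap lies in the proof of [3, Lemma 2], where the term comparing the voted PMF with the network-wide PMF is not divided by the learning rate. We make no claim about the algorithms of [4].

### B. Changing only the server does not help

The analysis in [3] uses local rates of order $K/\sqrt T$. For large $T$, these fall under the next result, proved in Appendix G.

**Proposition 1.** *If $\eta_{k,t}\ge4\log(KT)/T$ for all $k$ and all $t>T/2$, then every server has $\mathcal R\ge T/13$ on some oblivious sequence.*

**Remark 2.** Our lower bounds are stated for arbitrary loss vectors. These can all arise in the setting of Corollary 1. Take scalar features $z_p(\mathbf x)=x_p\in[0,1]$, the set $\mathcal B=[0,1]$, the loss $|1-\hat y|$, and initial models equal to 1. Projected gradient steps leave these optimal models fixed, and the loss of kernel $p$ is $1-x_p$.

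## VI. Conclusion

We have determined the cost of selecting a kernel by vote. For oblivious losses, a second node raises the optimal exponent of $T$ from $1/2$ to $3/4$, and schedules of monotone rules can lower it only to $2/3$. The $\sqrt T$ rate therefore requires something more, such as reports of recent losses or non-monotone messages. Horizons shorter than Assumption 1 allows, and the exact powers of $\log P$ in Theorem 2, remain open.

## Appendix A: Proof of Lemma 1

Use $H(n)=\int_0^1\frac{1-v^n}{1-v}dv$. For $N\sim\mathrm{Bin}(W,r)$, a change of variables gives
$$\mathbb EH(N)=\int_{1-r}^1\frac{1-v^W}{1-v}\,dv=H(W)+\log r+\int_0^{1-r}\frac{v^W}{1-v}\,dv .$$
If $r\ge1/(eP)$, the last integral lies in $[0,e^{-\lambda}/\lambda]$. In general, $N$ lies stochastically between the binomials with the smallest and the largest Bernoulli mean. This proves the first claim.

For the second claim, we use the modified logarithmic Sobolev inequality [14, Thm. 6.6]. If $Z$ is a function of independent variables $X_i$, and $Z_i\le Z$ does not depend on $X_i$, it implies for $\theta\ge0$ that
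$$\theta\,\mathbb E[Ze^{\theta Z}]-\mathbb Ee^{\theta Z}\log\mathbb Ee^{\theta Z}\le\frac{\theta^2}2\,\mathbb E\Big[e^{\theta Z}\sum_i(Z-Z_i)^2\Big].$$
Take $Z_i=H(N-X_i)$, so that $\sum_i(Z-Z_i)^2\le2/(N+1)$. Comparison with a binomial gives $\mathbb E\frac1{N+1}\le1/\lambda$. Since $e^{\theta Z}$ increases with $N$, Chebyshev's association inequality bounds the right side by $\theta^2\mathbb Ee^{\theta Z}/\lambda$.

Hence $\frac d{d\theta}\big(\theta^{-1}\log\mathbb Ee^{\theta Z}\big)\le1/\lambda$. Integrating gives the second claim, and letting $\theta\downarrow0$ gives the third. ∎

## Appendix B: Proof of Lemma 2

Suppose that independent votes $V_i$ have positive PMFs $r_i$ depending on a real parameter. Let $F$ be a function of the tallies, and let $F^{-i}$ be its value with vote $i$ deleted. Then
$$(\mathbb EF)'=\mathbb E\sum_i(\log r_i)'(V_i)\,(F-F^{-i}),\tag{5}$$
because $(\log r_i)'(V_i)$ has mean zero and is independent of $F^{-i}$.

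Interpolate $L_{k,\tau}$ linearly to real $\tau\in[0,T]$, and let $q_{k,\tau}=\sigma(-L_{k,\tau}/T)$. Writing $\ell_k,\ell$ for the losses of round $\lceil\tau\rceil$, we have
$$(\log q_{k,\tau}(p))'=\frac{\langle q_{k,\tau},\ell_k\rangle-\ell_k(p)}T\in\Big[-\frac1T,\frac1T\Big].\tag{6}$$
Let $\mathbb E_\tau$ refer to an ideal window in which all $W$ votes of node $k$ have PMF $q_{k,\tau}$. Put $\pi=\sigma(aS)$ and $\bar\pi_\tau=\mathbb E_\tau\pi$.

*Step 1: the actual window is close to the ideal one.* Deleting a vote of node $k$ for $p$ lowers $S(p)$ by $1/N_k(p)$. This changes $\pi$ by at most $2a\pi(p)/N_k(p)$ in $\ell_1$. The sum of these changes over all votes is at most $2aK$.

For $t\ge W$ and $\tau\in[t,t+1]$, move the time index of each actual vote linearly to $\tau$. Each index moves by at most $W$. By (5) and (6), the law of $I_{t+1}$ is within $2aKW/T=2\gamma W$ of $\bar\pi_\tau$ in $\ell_1$.

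*Step 2: a potential for the ideal window.* Let $\Psi=a^{-1}\log\sum_pe^{aS(p)}$. Let $\nu_k(p)$ be the sum of $\Psi-\Psi^{-i}$ over the votes of node $k$ for $p$. If $n=N_k(p)\ge1$, then
$$\nu_k(p)=-\frac na\log\big(1-\pi(p)(1-e^{-a/n})\big)\in\Big[\pi(p)\Big(1-\frac a{2n}\Big),\ \pi(p)\Big].$$
The upper end is Jensen's inequality. The lower end uses $-\log(1-x)\ge x$ and $1-e^{-x}\ge x-x^2/2$. Consequently, for every $n\ge0$,
$$0\le\pi(p)-\nu_k(p)\le\pi(p)\Big(\mathbf 1\{n=0\}+\frac a{n+1}\Big).$$

The last factor decreases in $n$. In contrast, $\mathbb E_\tau[\pi(p)\mid N_k(p)=n]$ increases in $n$, since turning another vote into a vote for $p$ raises $\pi(p)$. Chebyshev's association inequality gives
$$0\le\bar\pi_\tau(p)-\mathbb E_\tau\nu_k(p)\le\varepsilon\,\bar\pi_\tau(p),\qquad\varepsilon=e^{-\lambda}+a/\lambda.\tag{7}$$

Fix a kernel $p^\star$ and define
$$\Gamma(\tau)=\mathbb E_\tau\Psi-KH(W)-\sum_k\log q_{k,\tau}(p^\star).$$
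By (5), $(\mathbb E_\tau\Psi)'=\sum_{k,p}(\log q_{k,\tau}(p))'\,\mathbb E_\tau\nu_k(p)$. Substituting (6) and (7), the terms $\langle q_{k,\tau},\ell_k\rangle$ cancel, and
$$\Gamma'(\tau)\le-\frac KT\big(\langle\bar\pi_\tau,\ell\rangle-\ell(p^\star)-\varepsilon\big).$$

Since $\Psi\ge S(p^\star)$, Lemma 1 gives $\Gamma(T)\ge-K\varepsilon$. At $\tau=0$ all PMFs are uniform, so Jensen's inequality and Lemma 1 give $\Gamma(0)\le a^{-1}\log P+K\varepsilon$. Therefore
$$\int_0^T\langle\bar\pi_\tau,\ell\rangle\,d\tau-L_T(p^\star)\le\frac{\log P}\gamma+3T\varepsilon .$$
Adding the error from Step 1 and the first $W$ rounds proves the lemma. ∎

## Appendix C: Proof of Lemma 3

For reference PMFs $q_k$, write $\xi(p)=S(p)-KH(W)-\sum_k\log q_k(p)$.

*Adaptive losses.* Fix $t\ge W$ and condition on the history through round $t-W$. Take $q_k=\sigma(-L_{k,t-W}/T)$ and $\pi^0=\sigma(-\gamma L_{t-W})$. The server's PMF $\pi$ is proportional to $\pi^0(p)e^{a\xi(p)}$, so
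$$\|\pi-\pi^0\|_1\le2\sum_p\pi^0(p)\,|e^{a\xi(p)}-1|.$$

Fix $p$. Each vote of node $k$ in the window equals $p$ with conditional probability in $[1/(eP),1]$, and within a factor $e^{\pm W/T}$ of $q_k(p)$. Generate these events from independent uniform variables. Then $\xi^-\le\xi(p)\le\xi^+$, where each of $\xi^\pm$ is computed from $K$ independent binomials with the extreme probabilities. Put
$$b=aK\Big(\frac WT+\frac{e^{-\lambda}}\lambda\Big)+a\sqrt{\frac{2K}\lambda}.$$
Lemma 1 gives $\mathbb E|a\xi^\pm|\le b$ and $\mathbb Ee^{a\xi^+}\le e^{b+b^2}$. If $b\le1$, then
$$\mathbb E|e^{a\xi(p)}-1|\le\mathbb E(e^{a\xi^+}-1)+\mathbb E|a\xi^+|+\mathbb E|a\xi^-|\le9b.$$
Thus $\mathbb E\|\pi-\pi^0\|_1\le18b$, which is trivial when $b>1$.

Since $\lambda\ge K$, we have $b=O\big(\gamma(W+T/\sqrt{K\lambda})\big)$. Also $\|\pi^0-\sigma(-\gamma L_t)\|_1\le2\gamma W$. The claim follows from (1), because $I_{t+1}$ and $\ell_{t+1}$ are conditionally independent given the past.

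*I.i.d. losses.* Let $\mu_k=\mathbb E\ell_{k,t}$ and $\mu=\mathbb E\ell_t$, and let $p^\star$ minimize $\mu$. Take $q_k=\sigma(-\mu_k)$. Since $I_{t+1}$ maximizes $S$,
$$K\big(\mu(I_{t+1})-\mu(p^\star)\big)\le\max_p\xi(p)-\xi(p^\star).$$
Given the losses, Lemma 1 applies to node $k$ with $\delta_k=2\max_{t/2<\tau\le t}\|L_{k,\tau}/\tau-\mu_k\|_\infty$. Hoeffding's maximal inequality gives $\mathbb E\delta_k=O(\sqrt{\log P/t})$. The exponential moment bound of Lemma 1 bounds the expected maximum of the centered $\xi(p)$ by $2\sqrt{K\log P/\lambda}$. Hence
$$\mathbb E\mu(I_{t+1})-\mu(p^\star)\le C\sqrt{\frac{\log P}t}+\frac{2e^{-\lambda}}\lambda+2\sqrt{\frac{\log P}{K\lambda}},\qquad\lambda\ge\frac t{6P}.$$
Sum this over $t\ge6P$, and charge 1 to each earlier round. Finally, add $T\mu(p^\star)-\mathbb E\min_pL_T(p)=O(\sqrt{T\log P})$. ∎

## Appendix D: Proof of Lemma 4

Let $r=q(p)\le3e^{-\eta g}/P$ and $v=\eta(L(p)-L'(p))$. Define $\psi(x)=\log(1-r+re^x)-rx$, which satisfies $0\le\psi(x)\le rx^2e^{|x|}/2$. Since
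$$\log\frac{q(V)}{q'(V)}=-v\big(\mathbf 1\{V=p\}-r\big)+\psi(v),$$
the logarithm of the required moment is $\psi(-\theta v)+\theta\psi(v)$. This is at most
$$r\theta^2v^2e^{|\theta v|}\le\frac{3\theta^2\beta^2}P(\eta g)^2e^{-\eta g/2}\le\frac{48}{e^2}\cdot\frac{\theta^2\beta^2}P\le\frac{7\theta^2\beta^2}{P}.\qquad∎$$

## Appendix E: Proof of Lemma 5

*Ownership.* Split the kernels into two sets, each of size at least $P/3$. Assign the sets to two disjoint groups of $\lfloor K/2\rfloor$ nodes, called their *owners*. All owners of $p$ charge it the same loss $u_t(p)$, and the other nodes charge it zero. Then $\ell_t=\alpha u_t$, so it suffices to bound the regret for $u_t$. Let $U$ denote the running sum of $u_t$.

*The environment.* Put $\gamma=\sqrt{\log P/(TW)}$, so that $\gamma W\le1$. For the first $\lceil T/2\rceil$ rounds, let $u_t\equiv1$. Then run at most $J=\lfloor T/(2W)\rfloor\ge T/(4W)$ blocks of length $W$.

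At the start of block $j$, compute $\pi_j=\sigma(-\gamma U)$. If $\max_p\pi_j(p)>3/4$, *stop*. Otherwise draw a uniform $s\in\{\pm1\}^P$ and use
$$u_t(p)=\big(2+s(p)+r_t(p)\big)/4$$
throughout the block. All losses after the last block played are zero.

The oblivious environment takes $r_t=0$. The adaptive environment starts each block at $r=0$ and runs projected gradient ascent on $[-1,1]^P$, with gradients $e_{I_t}-\pi_j$ and step size $\sqrt{P/(2W)}$. Thus $r_t$ uses only earlier selections.

*What the votes reveal.* Let $\mathcal F$ consist of the server's randomness and everything before the block. Let $Y$ be the votes in the block. Given $\mathcal F$, each selection, each rate and each $r_t$ is a function of the earlier votes.

Let $\Lambda_p$ be the log-likelihood ratio of $Y$ under $s$ against $s$ with coordinate $p$ flipped. The flip affects at most $KW/2$ votes, all cast by owners of $p$. Lemma 4 applies to each of them with $g=T/2$ and $\beta=W/T$. By successive conditioning,
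$$\mathbb E[e^{\pm\theta\Lambda_p}\mid\mathcal F,s]\le e^{\theta^2\kappa},\qquad1\le\theta\le T/(2W).\tag{8}$$
Let $\hat s_p$ be the conditional mean of $s(p)$ given $\mathcal F$, $Y$ and the other signs. Bayes' rule gives $|\hat s_p|=|\tanh(\Lambda_p/2)|\le|\Lambda_p|/2$.

*Decomposition.* We use the mixability-gap decomposition for Hedge (see [15]). Let $\Delta_j$ be the sum of $u_t$ over block $j$, and define
$$A_j=\sum_{t\in\text{block }j}\langle e_{I_t}-\pi_j,u_t\rangle,\qquad B_j=\langle\pi_j,\Delta_j\rangle+\frac1\gamma\log\langle\pi_j,e^{-\gamma\Delta_j}\rangle .$$
Telescoping $-\gamma^{-1}\log\big(\frac1P\sum_pe^{-\gamma U(p)}\big)$ shows that the regret for $u_t$ equals
$$\sum_jA_j+\sum_jB_j+\frac1\gamma\log\Big(P\max_p\sigma(-\gamma U_T)(p)\Big).\tag{9}$$
The last term is nonnegative. If the environment stops, it is at least $\gamma^{-1}\log(3P/4)\ge\log P/(2\gamma)$.

*The terms $B_j$.* Use $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $\log(1+x)\ge x/2$ on $[0,1]$. These give
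$$B_j\ge\frac\gamma6\operatorname{Var}_{\pi_j}(\Delta_j)=\frac\gamma{12}\sum_{p\ne p'}\pi_j(p)\pi_j(p')\big(\Delta_j(p)-\Delta_j(p')\big)^2 .$$
Given $\mathcal F$, $Y$ and all signs except $s(p)$, the difference $\Delta_j(p)-\Delta_j(p')$ is $Ws(p)/4$ plus a constant. Its conditional second moment is therefore at least $W^2(1-\hat s_p^2)/16$. By (8) with $\theta=1$ and $x^2\le2(\cosh x-1)$,
$$\mathbb E[\hat s_p^2\mid\mathcal F]\le(e^\kappa-1)/2\le1/2 .$$
In a block that is played, $\sum_{p\ne p'}\pi_j(p)\pi_j(p')\ge1/4$. Hence $\mathbb E[B_j\mid\mathcal F]\ge\gamma W^2/1536$.

Either all $J$ blocks are played or the environment stops. So the last two terms of (9) have total expectation at least
$$\min\Big\{\frac{J\gamma W^2}{1536},\frac{\log P}{2\gamma}\Big\}\ge c_1\sqrt{TW\log P}.\tag{10}$$

*The terms $A_j$.* Note that $A_j=\frac14\sum_t\langle e_{I_t}-\pi_j,\,s+r_t\rangle$.

In the adaptive case, the gradients have squared norm at most 2. Gradient ascent thus has regret at most $\sqrt{2PW}$ against the point $-s$ [13]. Therefore $A_j\ge-\sqrt{2PW}/4$, and $\sum_jA_j\ge-T\sqrt{P/W}$.

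In the oblivious case, $\mathbb E[\langle\pi_j,s\rangle\mid\mathcal F]=0$, and
$$\mathbb E[s(I_t)\mid\mathcal F]=\mathbb E[\hat s_{I_t}\mid\mathcal F]\ge-\tfrac12\,\mathbb E\big[\max_p|\Lambda_p|\,\big|\,\mathcal F\big]\ge-\sqrt{\kappa\log(2P)}.$$
The last step uses (8) with $\theta=\sqrt{\log(2P)/\kappa}$, which lies in $[1,T/(2W)]$ by the hypotheses on $W$. Therefore
$$\mathbb E\sum_jA_j\ge-\frac T8\sqrt{\kappa\log(2P)}\ge-\frac{W}{T\rho^{1/2}}\sqrt{TW\log P}.$$

Combining these bounds with (9) and (10) proves the lemma. ∎

## Appendix F: Proof of Lemma 6

First give all nodes the same vector of independent fair bits in each round. Every server then has expected loss $T/2$, whereas $\mathbb E\min_pL_T(p)\le T/2-c\sqrt{T\log P}$. This is the classical bound for experts. It follows from [16] for large $P$, and from Khintchine's inequality for bounded $P$.

Next use the ownership structure of Appendix E with constant losses. Under $\mathbb P_0$, let $u_t\equiv1$. Under $\mathbb P_p$, lower $u_t(p)$ to $1-\beta$, where $\beta=\sqrt{\rho\log P/28}\le1/4$.

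Apply Lemma 4 with $g=t$ and $\theta=-2$ to the at most $KT/2$ affected votes. This gives $\mathbb E_0(d\mathbb P_p/d\mathbb P_0)^2\le\sqrt P$. By the Cauchy–Schwarz inequality,
$$\frac1P\sum_p\mathbb P_p(I_t=p)\le\frac{P^{1/4}}P\sum_p\sqrt{\mathbb P_0(I_t=p)}\le P^{-1/4}\le0.85 .$$
For some $p$, the regret under $\mathbb P_p$ is thus at least $0.15\,\alpha\beta T$. The two bounds together prove the lemma. ∎

## Appendix G: Proof of Proposition 1

Use the ownership structure of Appendix E, with $u_t\equiv1$ for the first $\lceil T/2\rceil$ rounds. Afterwards one of the two kernel sets, chosen uniformly, has $u_t=1$, and the other has $u_t=0$.

In these later rounds, a node votes for a kernel it owns with probability at most $2e^{-\eta_{k,t}T/2}\le2/(KT)^2$. Otherwise its vote is uniform over the kernels it does not own. The laws of the votes in the two cases are therefore within total variation distance $2/(KT)$.

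In each of the last $\lfloor T/2\rfloor$ rounds, the server selects from the worse set with probability at least $1/2-1/(KT)$. Each such selection costs $\alpha\ge1/3$. Under Assumption 1, the total is at least $T/13$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] Y. Shen, T. Chen, and G. B. Giannakis, "Random feature-based online multi-kernel learning in environments with unknown dynamics," *J. Mach. Learn. Res.*, 2019.

[3] J. Chae and S. Hong, "Multiple kernel-based online federated learning," arXiv:2102.10861, 2021.

[4] S. Hong and J. Chae, "Communication-efficient randomized algorithm for multi-kernel online federated learning," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2022.

[5] P. M. Ghari and Y. Shen, "Personalized online federated learning with multiple kernels," *NeurIPS*, 2022.

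[6] J. Li, Z. Wu, Z. Xu, and I. King, "On the necessity of collaboration for online model selection with decentralized data," *NeurIPS*, 2024.

[7] Z. Jia, Q. Pang, T. Tran, D. Woodruff, Z. Zhang, and W. Zheng, "Communication bounds for the distributed experts problem," *NeurIPS*, 2024.

[8] M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang, "Online learning and equilibrium computation with ranking feedback," *ICLR*, 2026, arXiv:2603.19221.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[10] P. Grassberger, "Finite sample corrections to entropy and dimension estimates," *Phys. Lett. A*, 1988.

[11] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[12] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

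[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[15] S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen, "Follow the leader if you can, hedge if you must," *J. Mach. Learn. Res.*, 2014.

[16] F. Orabona and D. Pál, "Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice," arXiv:1511.02176, 2015.
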